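# A short proof of the ellipsoidal safety certificate from data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based controller can be made safe by a supervisor that keeps the state in a certified set. Wabersich and Zeilinger compute such a set, and a linear safety controller, from samples of an unknown Lipschitz nonlinearity. This paper gives a short, self-contained proof of their main theorem. Each matrix inequality is evaluated at one explicit vector, and a scalar differential inequality then gives invariance. We assume that the zero input is admissible and that the learning input acts only in the interior of the safe set. We also assume that the levels are at most one, as in the original design procedure, or that the state constraints contain the certified ellipsoid (a slightly larger one at the lowest level considered). Examples show that the printed statement is false if these conditions are omitted.

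## I. Introduction

Learning algorithms do not usually guarantee that physical constraints are respected. A common remedy is to let the algorithm act inside a safe set and to switch to a safety controller at its boundary. For linear systems with an unknown Lipschitz nonlinearity, Wabersich and Zeilinger [1] obtain both objects from two semidefinite programs built from data. Their main result, [1, Theorem III.4], states that the output is safe. Since everything placed under the supervisor inherits this guarantee, it is useful to have a proof that can be checked without auxiliary theory.

*Contributions:* We prove the theorem from two observations. First, each matrix inequality is needed in only one direction and at only one vector. In particular, the decrease of the Lyapunov function $V$ on the ring covered by the data becomes a chain of three scalar inequalities. Second, a point outside the safe set can be scaled into that ring, which gives $\dot V\le \mathrm{const}\cdot(V-1)$ and rules out an exit. The proof uses no S-lemma, Schur complement, formula for the extent of an ellipsoid, or invariance theorem.

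The statement in [1] needs three clarifications. The zero input must be admissible. The learning input must not be applied outside the safe set. Finally, the state constraints must not cut the ellipsoid, which the printed matrix inequality ensures for levels up to one but not beyond. Theorem III.1 gives the precise conditions, and Section III-D shows that none of the three can simply be dropped.

*Related work:* The supervisory scheme goes back to [2], [3]. The only earlier proof of the theorem known to us is the one in [1]. It bounds the nonlinearity in a separate lemma by means of the S-lemma [4], takes the constraint conditions from [5, Section 5.2.2], and applies a congruence transformation. The passage from $\dot V\le0$ on the boundary to invariance is left to standard arguments and an analogy with [2]. Because this inequality is not strict, that passage needs a result such as Nagumo's theorem [6].

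The ingredients of our proof are classical. Evaluation at a vector is the elementary direction of the S-procedure and of the Schur complement criterion [5]. Comparing an exterior point with a nearby point where the sign of the flow is known is the idea behind the theorems of Bony and Brezis [7], [8], as presented by Redheffer [9]. The resulting estimate is a linear barrier inequality, for which [10] gives a general theory. Our contribution is their combination into a complete short proof, together with the corrections to the statement. Data-based invariance certificates for other classes of systems and sets appear in [11], [12].

*Structure of the paper:* Section II fixes the setting. Section III contains the two programs, the theorem with its proof, and the examples. Section IV concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, the closed ball of radius $\rho$ about the origin is $\mathcal B_\rho$, and $\oplus$ is the Minkowski sum. The $j$-th row of $A_x$ is $A_{x,j}$, and similarly for $A_u$, $b_x$ and $b_u$. *Evaluating* a symmetric matrix $M$ at a vector $v$ means forming $v^\top Mv$.

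## II. Problem description

The system is

$$
\dot x=Ax+Bu+d(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$

where $A$ and $B$ are known and $d$ is unknown and locally Lipschitz. The constraint sets are $\mathbb X=\{x\mid A_xx\le b_x\}$ and $\mathbb U=\{u\mid A_uu\le b_u\}$, with $0\in\mathbb X$. Finitely many exact samples $(x_k,d(x_k))$ are available.

**Assumption II.1.** There are $\delta>0$ and $\mathcal A_\delta\subseteq\mathbb X$ such that each point of $\mathcal A_\delta$ is within distance $\delta$ of some $x_k$.

Given a set $\mathcal S$, a gain $K$ and an arbitrary learning input $\bar u(t)$, the supervisor applies

$$
u(t)=\begin{cases}\bar u(t), & x(t)\in\operatorname{int}\mathcal S\ \text{ and }\ \bar u(t)\in\mathbb U,\\ Kx(t), & \text{otherwise.}\end{cases} \tag{2}
$$

A *trajectory* is a locally absolutely continuous function that satisfies (1), (2) at almost every time.

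**Definition II.2.** A closed set $\mathcal S\subseteq\mathbb X$ is a *safe set* with safe control law $u_{\mathcal S}(x)=Kx$ if $K\mathcal S\subseteq\mathbb U$ and, for every $\bar u$, every trajectory with $x(0)\in\mathcal S$ remains in $\mathcal S$.

**Remark II.3.** On $\mathcal S$, the law (2) is that of [1, Definition II.4], where $u_{\mathcal S}$ is defined only on $\mathcal S$. To ask whether a trajectory can leave, one must also specify the input outside. Following the verbal description in [1] and the law in [3, Eq. (8)], we admit $\bar u$ only in the interior.

## III. Safe sets from data

We first recall the construction of [1] and prove that it is safe. We then discuss levels above one and give the examples.

### A. Ellipsoidal safe set

Fix a symmetric matrix $P\succ0$, put $E=P^{-1}$, and define

$$
\mathcal E(\gamma)=\{x\in\mathbb R^n\mid x^\top Px\le\gamma\},\qquad \mathcal S(\gamma)=\mathcal E(\gamma)\cap\mathbb X .
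$$

Choose levels $0<\gamma_1<\gamma_2\le\bar\gamma$ with $\mathcal S(\bar\gamma)\subseteq\mathcal A_\delta$. The ring between the first two levels and its neighborhood are

$$
\mathcal W=\mathcal S(\gamma_2)\setminus\mathcal S(\gamma_1),\qquad \mathcal R=\mathcal W\oplus\mathcal B_\delta .
$$

Let $L$ be a Lipschitz constant of $x\mapsto x^\top Pd(x)$ on $\mathcal R$, and set $p_k=x_k^\top Pd(x_k)+\delta L$.

### B. Certification of the safe set and controller

The first program, [1, Eq. (8)], minimizes $\sum_{x_k\in\mathcal R}(x_k^\top Qx_k-p_k)^2$ over symmetric matrices $Q$ and scalars $\lambda_k\ge0$ subject to

$$
\begin{pmatrix}-Q-\lambda_kI & \lambda_kx_k\\ \lambda_kx_k^\top & p_k-\lambda_k(x_k^\top x_k-\delta^2)\end{pmatrix}\preceq0\qquad\text{for all }x_k\in\mathcal R. \tag{3}
$$

With this $Q$, the second program, [1, Eq. (10)], maximizes $\gamma$ over $\gamma\in[\gamma_1,\gamma_2]$ and $Y\in\mathbb R^{m\times n}$ subject to

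$$
\gamma AE+\gamma EA^\top+BY+Y^\top B^\top+2\gamma EQE\preceq0, \tag{4a}
$$

$$
\begin{pmatrix}b_{x,j}^2 & A_{x,j}E\\ EA_{x,j}^\top & \gamma E\end{pmatrix}\succeq0\qquad\text{for all }j, \tag{4b}
$$

$$
\begin{pmatrix}b_{u,j}^2 & A_{u,j}Y\\ Y^\top A_{u,j}^\top & \gamma E\end{pmatrix}\succeq0\qquad\text{for all }j. \tag{4c}
$$

**Theorem III.1.** *Let Assumption II.1 hold, let the levels be as in Section III-A, and let $0\in\mathbb U$. Let $(Q,\lambda)$ and $(\gamma,Y)$ be feasible for the two programs. Suppose that $\bar\gamma\le1$ or, more generally, that*

$$
\mathcal E(\gamma')\subseteq\mathbb X\quad\text{for some }\gamma'\in(\gamma_1,\gamma_2]\text{ with }\gamma'\ge\gamma. \tag{5}
$$

*Then $\mathcal S(\gamma)$ is a safe set for (1) with $u_{\mathcal S}(x)=Kx$, where $K=\gamma^{-1}YP$.*

*Proof.* For $x\in\mathbb R^n$ write $z=Px/\gamma$ and $V(x)=x^\top Px/\gamma$. Then $\gamma Ez=x$, $Yz=Kx$ and $z^\top x=V(x)$.

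*1) Constraints.* Each matrix in (4b) and (4c) has the form $\left(\begin{smallmatrix}b^2&h\\ h^\top&\gamma E\end{smallmatrix}\right)$, where $b\ge0$ because $0\in\mathbb X$ and $0\in\mathbb U$. If $V(x)\le1$, evaluating it at $(1,-cz)$ with $c=hz$ gives

$$
0\le b^2-2c^2+c^2V(x)\le b^2-c^2,\qquad\text{so}\qquad hz\le b. \tag{6}
$$

For (4c) this says that $Kx\in\mathbb U$. For (4b) it says that $x/\gamma\in\mathbb X$, so $\mathcal E(1/\gamma)\subseteq\mathbb X$. If $\bar\gamma\le1$, then $\gamma_2\le1\le1/\gamma$, and (5) holds with $\gamma'=\gamma_2$. In either case, (5) gives $\mathcal S(\gamma)=\{V\le1\}$.

*2) Decrease on the ring.* Let $x\in\mathcal W$ and pick a sample with $\|x-x_k\|\le\delta$. Both points lie in $\mathcal R$. Evaluating (3) at $(x,1)$ and (4a) at $z$ gives

$$
p_k-x^\top Qx+\lambda_k\big(\delta^2-\|x-x_k\|^2\big)\le0,\qquad \tfrac2\gamma\big(x^\top P(A+BK)x+x^\top Qx\big)\le0 .
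$$

Together with the Lipschitz bound, these yield

$$
x^\top Pd(x)\ \le\ p_k\ \le\ x^\top Qx\ \le\ -x^\top P(A+BK)x .
$$

Hence the locally Lipschitz function $g(x)=\frac2\gamma x^\top P\big((A+BK)x+d(x)\big)$, which is $\dot V$ under $u=Kx$, is nonpositive on $\mathcal W$.

*3) Invariance.* Suppose a trajectory starts in $\mathcal S(\gamma)$ and has $V>1$ at time $t_1$. Let $t_0<t_1$ be the last earlier time at which $V=1$. On $(t_0,t_1]$ we have $V>1$, and so $u=Kx$. Choose $\mathcal B_\rho$ containing $x([t_0,t_1])$, and let $C$ be a Lipschitz constant of $g$ on $\mathcal B_\rho$.

For $x=x(t)$ with $t\in(t_0,t_1]$, define $s\in(0,1]$ by $s^2x^\top Px=\min\{x^\top Px,\gamma'\}$. By (5), $sx\in\mathcal W$ and $s^2V(x)\ge1$. Thus $1-s\le1-1/V(x)\le V(x)-1$, and for almost every such $t$,

$$
\dot V=g(x)\le g(x)-g(sx)\le C\rho\,(1-s)\le C\rho\,(V-1).
$$

So $e^{-C\rho t}\big(V(x(t))-1\big)$ is nonincreasing on $[t_0,t_1]$. It is zero at $t_0$ and positive at $t_1$, a contradiction. ∎

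**Remark III.2.** The proof uses neither optimality, nor controllability of $(A,B)$, nor uniqueness of solutions. It refers to the dynamics only outside $\mathcal S(\gamma)$, an open set on which the closed-loop vector field is continuous. It therefore applies unchanged to Filippov solutions [13], including those that slide along the boundary.

### C. Size of the safe set

The design procedure of [1, Section III-D] takes $\bar\gamma=1$, so Theorem III.1 applies to it directly. Larger levels are covered whenever the sets involved are ellipsoids, as [1] intends. If the data condition is read as $\mathcal E(\bar\gamma)\subseteq\mathcal A_\delta$, then (5) holds with $\gamma'=\gamma_2$, whatever the value of $\bar\gamma$. If $\gamma>\gamma_1$, then (5) says exactly that $\mathcal E(\gamma)\subseteq\mathbb X$. In both cases (4b) is not needed.

**Remark III.3.** For $n\ge2$, the inclusion $\mathcal E(\gamma)\subseteq\mathbb X$ can replace (5) even when $\gamma=\gamma_1$. By strict convexity, each nonzero row of $A_x$ is active at no more than one point of $\mathcal E(\gamma)$. All but finitely many points of $\partial\mathcal E(\gamma)$ are therefore interior to $\mathbb X$, and hence are limits of points of $\mathcal W$. These points are dense in $\partial\mathcal E(\gamma)$, so $g\le0$ there by continuity. Step 3 then works with $s=V(x)^{-1/2}$.

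**Remark III.4.** Step 1 shows that (4b) constrains $\mathcal E(1/\gamma)$ rather than $\mathcal E(\gamma)$. Replacing its off-diagonal block $A_{x,j}E$ by $\gamma A_{x,j}E$ keeps the program convex, and (6) then gives $\mathcal E(\gamma)\subseteq\mathbb X$. The modified program thus returns a safe set for every $\bar\gamma$, provided that $0\in\mathbb U$ and that $\gamma>\gamma_1$ or $n\ge2$.

### D. Illustrative examples

In each example $P=I$, $\bar\gamma=\gamma_2$, and the samples are $\delta$-dense in $\mathcal A_\delta=\mathbb X$ with $\delta<1$. Moreover, $d$ vanishes on $\mathcal R$, so $L=0$ and $(Q,\lambda)=(0,0)$ solves the first program. Unless stated otherwise, $\mathbb U=[-1,1]$.

*The switching law:* Take $\dot x=u$, $\mathbb X=[-1,1]$ and $[\gamma_1,\gamma_2]=[\frac12,1]$. Then $(\gamma,Y)=(1,0)$ is optimal, so $K=0$. Suppose that $\bar u(t)=\sin t$ were applied at every point off the boundary, including exterior points. Then $x(t)=2-\cos t$ would satisfy the closed-loop equation at every time and would leave $\mathbb X$. Some convention like that of Remark II.3 is therefore required.

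*The zero input:* In the same example, take $\mathbb U=[1,2]$. The pair $(1,0)$ is still optimal, but $Kx=0\notin\mathbb U$. In general, $0\in\mathbb U$ is necessary because $0\in\mathcal S(\gamma)$.

*Levels above one:* Take $\dot\xi_1=\xi_2$, $\dot\xi_2=-\xi_1+u$, $\mathbb X=[-1,1]^2$ and $[\gamma_1,\gamma_2]=[1,2]$. The pair $(\gamma,Y)=(2,0)$ is optimal: (4a) holds because $A+A^\top=0$, (4b) reduces to $1\ge\frac12$, and (4c) is trivial. Here $\mathcal S(2)=\mathbb X$. At the corner $(1,1)$ we have $\dot\xi_1=1$, so the state leaves $\mathbb X$ under every admissible input. The printed hypotheses of [1, Theorem III.4] hold, but its conclusion fails.

*The scalar endpoint:* Take $\dot x=x+u+2\min\{x,0\}$ with $A=B=1$, $\mathbb X=[-1,2]$ and $[\gamma_1,\gamma_2]=[1,2]$, so that $\mathcal W=(1,\sqrt2]$. Conditions (4a) and (4c) read $Y\le-\gamma$ and $Y^2\le\gamma$. They force $(\gamma,Y)=(1,-1)$, which also satisfies (4b). Although $\mathcal E(1)\subseteq\mathbb X$, we have $\dot x\le-2$ at $x=-1$ for every admissible input. Hence Remark III.3 does not extend to $n=1$.

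## IV. Conclusion

The safety certificate of [1] follows from one evaluation of each matrix inequality and one scalar differential inequality. The proof assumes an admissible zero input, a supervisor that admits the learning input only in the interior, and either levels at most one or the containment condition (5). For $n\ge2$, it is enough in place of (5) that the certified ellipsoid lie within the state constraints, and rescaling one block of (4b) enforces this at every level.
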